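# THE EXACT TRADE-OFF BETWEEN BREAKDOWN AND ACCURACY FOR EXCHANGEABLE BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

*Abstract:* One outlier can ruin the bootstrap variance of the sample median. A known remedy is to change the law of the resampling weights. We determine how much this can achieve, over all nonnegative exchangeable weights that add up to $n$ and are independent of the data. If the scheme is second-order correct for the sample mean, the largest asymptotic breakdown point of the variance estimator is $1/4$ for integer weights and $(9-\sqrt6)/25$ for real weights. For integer weights we find the whole trade-off. Suppose that the ordinary bootstrap distribution of the mean must be reproduced with error $n^{-\alpha+o(1)}$, for populations with a density and all moments. Then the largest breakdown point is $1/2,\ 1/4,\ 5/24,\ 143/720,\ldots$ for $\alpha$ in $(0,1/2],\ (1/2,1],\ (1,2],\ (2,3],\ldots$, and it decreases to $3/4-3/(2e)$. We construct schemes attaining all these values. If the population distribution function has a positive derivative at the median, they estimate the asymptotic variance consistently, with no tail condition. Under a finite moment of some positive order they also have the first-order efficiency of the ordinary bootstrap. So does the reduced bootstrap of Jiménez-Gamero, Muñoz-García and Pino-Mejías under their conditions, which answers a question of theirs.

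*Key words and phrases:* Breakdown point, exchangeable weights, reduced bootstrap, sample median, second-order correctness, variance estimation.

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent observations from a distribution function $F$ with median $\theta$, and write $\theta_n$ for the sample median. When $F'(\theta)=f(\theta)>0$, the asymptotic variance of $\sqrt n(\theta_n-\theta)$ is $\sigma^2=1/\{4f^2(\theta)\}$. Its bootstrap estimator is consistent under a tail condition on $F$, but not in general (Ghosh, Parr, Singh and Babu (1984), Babu (1986)). The reason is that a single observation can fill half of a bootstrap sample, so the estimator has breakdown point $1/n$ (Stromberg (1997)).

There are two kinds of remedy. One alters the data or the resampled statistic, by truncation, winsorization or linearization (Shao (1992), Singh (1998), Salibian-Barrera and Zamar (2002)). The other alters only the rule for drawing resamples, without looking at the data or the statistic. The reduced bootstrap (RB) of Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004) is of the second kind. Building on Jiménez-Gamero, Muñoz-García and Muñoz-Reyes (1998) and Rao, Pathak and Koltchinskii (1997), it keeps the resamples that contain between $k_1$ and $k_2$ distinct observations. Its authors showed that suitable $k_1$ and $k_2$ remove the tail condition and keep the error for the distribution of the mean of order $n^{-1/2}$. They ended by asking whether $k_1$ and $k_2$ affect asymptotic efficiency.

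The RB is one rule among many, and under their conditions its asymptotic breakdown point is at most $1/2-1/e\approx0.132$. In this paper we look for the most robust rule at each level of accuracy, among all exchangeable rules that are independent of the data.

We show that first-order accuracy is compatible with breakdown point $1/2$. Second-order correctness is not: it lowers the optimum to exactly $1/4$ for genuine resamples, and to $(9-\sqrt6)/25\approx0.262$ if fractional weights are admitted. Each further power of $n^{-1}$ in the agreement with the ordinary bootstrap lowers the optimum for genuine resamples by an explicit amount, down to the limit $3/4-3/(2e)\approx0.198$. In the optimal resamples, almost all multiplicities are distributed like the number of fixed points of a small random permutation. A vanishing fraction of the observations is repeated about $\log n$ times.

Exchangeable weights were studied by Mason and Newton (1992) and Præstgaard and Wellner (1993). It is known that, under regularity conditions on the weights, higher-order accuracy is a matter of matching their moments; see Hall and Mammen (1994), Barbe and Bertail (1995) and, for Poisson resampling, Babu, Pathak and Rao (1999). That principle is our starting point. Our upper bounds, however, have to hold without any regularity of the weights.

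Section 2 defines breakdown and accuracy, and describes the optimal rules. Section 3 compares rules whose weights have equal power sums. The main theorems are in Section 4. Section 5 treats consistency and efficiency for the median, and answers the question on $k_1$ and $k_2$ in the negative. Section 6 compares the rules and states the limits of the results. Auxiliary lemmas are proved in the Appendix.

## 2. Resampling Plans

A *plan* specifies, for each $n$, an exchangeable random vector $W=(W_1,\ldots,W_n)$, independent of the data, with $W_i\ge0$ and $\sum W_i=n$. It is an *integer plan* if the $W_i$ are integers, in which case they are the multiplicities of a bootstrap sample. The ordinary bootstrap has $W=N\sim\mathcal M(n;1/n,\ldots,1/n)$. We write $P_*$, $E_*$ and $\mathrm{var}_*$ for operations conditional on the data, and put
$$\bar X_W=\frac1n\sum W_iX_i,\qquad \theta_W=\inf\Big\{t:\sum W_iI(X_i\le t)\ge \frac n2\Big\},\qquad V_W=n\,\mathrm{var}_*(\theta_W).$$
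Let $\mu_n$ be the empirical distribution of $W_1,\ldots,W_n$, and let
$$m_j=\frac1n\sum(W_i-1)^j,\qquad a_i=\frac{W_i-1}{\sqrt n},\qquad S=\sum a_iX_i=\sqrt n(\bar X_W-\bar X).$$
Thus $\|a\|^2=m_2$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Breakdown.** For a law $\mu$ on $[0,\infty)$ with mean one and quantile function $\mu^{-1}$, let
$$\Lambda(\mu,\varepsilon)=\int_{1-\varepsilon}^1\mu^{-1}(u)\,du=\min_{t\ge0}\Big\{\varepsilon t+\int(w-t)_+\,d\mu(w)\Big\}.\tag{1}$$
The minimum in this standard identity is attained at $t=\mu^{-1}(1-\varepsilon)$, which is an integer if $\mu$ is concentrated on the integers. If laws with mean one converge weakly to a law with mean one, their quantile functions converge in $L^1$, so $\Lambda$ converges uniformly in $\varepsilon$.

The number $\Lambda(\mu_n,m/n)$ is the share of the total weight held by the $m$ largest weights. For $0<b\le1/2$, define
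$$\beta_n(b)=\min\{m/n: P(\Lambda(\mu_n,m/n)\ge b)>0\},\qquad \beta_n=\beta_n(1/2).$$
If fewer than $n\beta_n$ observations are replaced by arbitrary values, $\theta_W$ stays within the range of the others, and $V_W$ stays bounded. If $n\beta_n\le m<n/2$, move $m$ observations towards $-\infty$. With positive probability they receive at least half of the weight, and with positive probability they receive the $m$ smallest weights. Hence $V_W\to\infty$.

We therefore call $\beta_n$ the breakdown point of the plan. Clearly $\beta_n\le\lceil n/2\rceil/n$. For the RB with $k_1>n/2$ we have $n\beta_n=\lceil k_1-n/2\rceil$. The number $\beta_n(b)$ plays the same role for estimators that tolerate outliers of total weight less than $bn$, such as other quantiles and trimmed means.

**Accuracy.** Let $\mathcal F$ be the class of distributions on the line with a density and finite moments of all orders. Let $\xi$ and $\varrho^2$ be the mean and variance of $F$, and let $s_n^2=n^{-1}\sum(X_i-\bar X)^2$. A plan is *second-order correct* if, for every $F\in\mathcal F$,
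$$\sup_x\big|P_*(S\le xs_n)-P\{\sqrt n(\bar X-\xi)\le x\varrho\}\big|=o_P(n^{-1/2}).\tag{2}$$
The ordinary bootstrap has this property (Singh (1981), Theorem 1.D). A plan *has exponent* $\alpha>0$ if, for every $F\in\mathcal F$ and every $\eta>0$,
$$D_n=\sup_x|P_*(\bar X_W\le x)-P_*(\bar X_N\le x)|=O_P(n^{-\alpha+\eta}).\tag{3}$$
A plan with exponent $\alpha>1/2$ is thus second-order correct.

**The optimal plans.** Let $G_n$ be the event that $\max N_i\le\log n$ and
$$\big|\mathrm{card}\{i:N_i=k\}-ne^{-1}/k!\big|\le\sqrt n\log n,\qquad 0\le k\le\log n.$$
Plan $\mathcal P_\infty$ is the ordinary bootstrap conditioned on $G_n$.

For an integer $r\ge1$, plan $\mathcal P_r$ is generated as follows, with $M=\lceil\log n\rceil$.

*Step 1.* Draw $N$ from $\mathcal P_\infty$ and calculate $B_j=\sum_i\binom{N_i}{j}$, $0\le j\le r+1$.

*Step 2.* Put $c_M=\lfloor B_{r+1}/\binom M{r+1}\rfloor$, $B_j'=B_j-c_M\binom Mj$ and
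$$c_k=\sum_{j=k}^{r+1}(-1)^{j-k}\binom jkB'_j,\qquad 0\le k\le r+1.$$

*Step 3.* Let $W$ be a random arrangement of $c_k$ copies of $k$, for $k=0,\ldots,r+1$ and $k=M$.

Under $\mathcal P_r$ the law $\mu_n$ will be seen to approach
$$R_r\{k\}=\frac1{k!}\sum_{i=0}^{r-k}\frac{(-1)^i}{i!},\qquad 0\le k\le r,$$
the law of the number of fixed points of a random permutation of $r$ objects. It is classical that $\int\binom wj\,dR_r=1/j!$ for $j\le r$, as for the Poisson law $R_\infty$ with mean one. The law $R_1$ is the unit mass at 1, and $R_2$ is uniform on $\{0,2\}$. So $\mathcal P_2$ is close to half-sampling, with a few heavy weights that supply the missing skewness.

Finally we define a plan $\mathcal P_\circ$ with real weights. Let $d_\circ=\sqrt6/2-1$, $t_\circ=2-d_\circ$ and $M_\circ=2+1/d_\circ$. Let $\mu_\circ$ have mass $1/\{(1+d_\circ^2)t_\circ\}\approx0.536$ at $t_\circ$, mass $d_\circ^2/\{(1+d_\circ^2)M_\circ\}\approx0.007$ at $M_\circ$, and the rest at 0. Its first three moments are 1, 2 and 5, like those of $R_\infty$.

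With $k=\lfloor n/(24\log n)\rfloor$, take $9k$, $8k$, $6k$ and $k$ weights equal to $0$, $y_1$, $y_2$ and $y_3$, respectively. Give the other $n-24k$ weights the values $0,t_\circ,M_\circ$ in the proportions $\mu_\circ$, up to rounding. Draw $N$ from $\mathcal P_\infty$, choose $(y_1,y_2,y_3)$ near $(1,2,4)$ so that $\sum W_i^j=\sum N_i^j$ for $j=1,2,3$, and arrange the weights at random.

Lemma 7.2 shows that these plans are well defined for large $n$.

## 3. A Preliminary Result

Plans whose weights have the same first few power sums give nearly the same distribution to every nondegenerate smooth function of means, including Studentized ones. The proof uses the following theorem of Barvinok (2016): a complex square matrix whose entries all lie within $0.195$ of 1 has nonzero permanent. The idea of expanding the logarithm of the permanent is also his.

**Theorem 3.1.** *Let the $X_i$ be i.i.d. in $\mathbb R^d$, with mean $\xi$, finite moments of all orders, and characteristic function $\psi$ satisfying $\limsup_{|t|\to\infty}|\psi(t)|<1$. Let $g(x,y)$ be measurable and continuously differentiable near $(\xi,\xi)$, with $\nabla_xg(\xi,\xi)\ne0$. Fix $r\ge1$. Suppose that two plans can be coupled so that, for large $n$ and with probability one,*

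(i) $\sum W_i^j=\sum (W_i')^j$ *for* $j\le r+1$;

(ii) *no entry of $W$ or $W'$ exceeds $2\log n$;*

(iii) *each of $W$ and $W'$ contains at least $n/\log^2n$ disjoint pairs of entries whose difference lies in $[1,2]$.*

*Then, for every $\eta>0$,*
$$\sup_x\big|P_*\{g(\bar X_W,\bar X)\le x\}-P_*\{g(\bar X_{W'},\bar X)\le x\}\big|=O_P(n^{-r/2+\eta}).$$

**Proof.** Fix $0<\eta<1/6$. The event $\Omega_n=\{\max|X_i|\le n^\eta,\ |\bar X-\xi|\le n^{-1/4}\}$ has probability tending to one. We bound the expectation of the supremum on $\Omega_n$. By exchangeability we may take $W$ and $W'$ to be random permutations of fixed vectors $w$ and $w'$, provided the bounds are uniform in these vectors. Let $\chi$ and $\chi'$ be the conditional characteristic functions of the corresponding sums $S$ and $S'$.

First consider small frequencies. For a unit vector $u$, the function $L(z)=E_*\exp(z\,u\cdot S)$ is $1/n!$ times the permanent of the matrix with entries $\exp\{z(w_j-1)u\cdot X_i/\sqrt n\}$. Let $\rho=n^{1/2-2\eta}$. On $\Omega_n$ these entries tend to 1, uniformly for $|z|\le\rho$. By Barvinok's theorem, for large $n$ the function $\log L$ is analytic on that disc, with $\log L(0)=0$ and $\mathrm{Re}\log L\le n$. Carathéodory's inequality bounds its $k$th Taylor coefficient by $2n\rho^{-k}$.

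By (i) and Lemma 7.3, the coefficients of order at most $r+1$ are the same for $w$ and $w'$. Since $|e^z-e^{z'}|\le|z-z'|$ in the left half-plane, we get on $\Omega_n$
$$|\chi(t)-\chi'(t)|\le8n(|t|/\rho)^{r+2}\le8n^{-r/2+3(r+2)\eta},\qquad|t|\le n^\eta.\tag{4}$$

For large frequencies use the pairs in (iii), whose differences we call $\delta_l$. Condition on the permutation up to exchanges within these pairs. If the $l$th pair goes to observations $i_l$ and $j_l$, then
$$|\chi(t)|\le E_*\prod_l\big|\cos\{\delta_l\,t\cdot(X_{i_l}-X_{j_l})/(2\sqrt n)\}\big|.$$
The condition on $\psi$ gives
$$E\cos^2\{v\cdot(X_1-X_2)/2\}=\{1+|\psi(v)|^2\}/2\le\exp\{-c\min(|v|^2,1)\}.$$
The data are independent of the permutation, so
$$E|\chi(t)|\le\exp\{-c\min(|t|^2,n)/\log^2n\},\tag{5}$$
and the same holds for $\chi'$.

Let $Z$ be an independent standard normal vector, and let $p$ and $p'$ be the conditional densities of $S+n^{-r}Z$ and $S'+n^{-r}Z$. From (4), (5) and Fourier inversion,
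$$E\{I(\Omega_n)\sup|p-p'|\}=O(n^{-r/2+(3r+6+d)\eta}),\qquad E(\sup p+\sup p')=O(n^{d\eta}).\tag{6}$$

It remains to remove the smoothing. Put $h(y)=\sqrt n\,g(\bar X+y/\sqrt n,\bar X)$ and $K=\{|y|\le2n^\eta\}$. On $\Omega_n$ and for large $n$, the function $h$ has gradient bounded by $C$ on $K$, and its derivative in some fixed direction is at least $c$ there. Hence $K\cap\{|h-x|\le Cn^{\eta-r}\}$ has volume $O(n^{d\eta-r})$, uniformly in $x$. Therefore
$$\Big|P_*\{h(S)\le x\}-\int_{K\cap\{h\le x\}}p\Big|\le Cn^{d\eta-r}\sup p+P_*(|S|>n^\eta)+P(|Z|>n^\eta).$$
By (ii) and Lemma 7.3, $E|S|^k=O(\log^kn)$ for every $k$, so the last two terms have negligible expectation. The same bounds hold for $S'$. Since $K$ has volume $O(n^{d\eta})$ and $\eta$ is arbitrary, the result follows from (6). $\square$

**Corollary 3.1.** *Plan $\mathcal P_r$ has exponent $r/2$, plan $\mathcal P_\circ$ has exponent $1$, and plan $\mathcal P_\infty$ has every exponent. The same rates of agreement with the ordinary bootstrap hold for all populations and statistics in Theorem 3.1.*

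**Proof.** By Lemma 7.1, the total variation distance between $\mathcal P_\infty$ and the ordinary bootstrap is negligible. By Lemma 7.2, Theorem 3.1 compares the other plans with $\mathcal P_\infty$. $\square$

## 4. The Largest Breakdown Point at a Given Accuracy

We use two simple facts. First, if $\varepsilon<\limsup\beta_n(b)$, then along a subsequence
$$\Lambda(\mu_n,\varepsilon)<b\quad\text{with probability one.}\tag{7}$$
Second, for $w\ge0$, $H>0$ and $0\le t\le2H$,
$$(w-t)_+\ge w(w-t)(2H-w)/H^2,\tag{8}$$
because the right side is nonpositive for $w\le t$, and $w(2H-w)\le H^2$. If $H\ge t$, equality holds at $w=0,t,H$.

**Theorem 4.1.** *Let a plan be second-order correct. It is enough that* (2) *holds for the normal and the exponential distributions.*

(a) *If it is an integer plan, then $\limsup\beta_n(b)\le b/2$ for every $0<b\le1/2$. In particular, $\limsup\beta_n\le1/4$.*

(b) *In any case, $\limsup\beta_n\le\gamma_\circ=(9-\sqrt6)/25$.*

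*Both bounds are attained. Plans $\mathcal P_2$ and $\mathcal P_\circ$ are second-order correct, the first has $\beta_n(b)\to b/2$ for every such $b$, and the second has $\beta_n\to\gamma_\circ$.*

**Proof.** Let $0<\varepsilon<\limsup\beta_n(b)$. By (7) and Lemma 7.4, along a subsequence there are realizations of $\mu_n$ with $\Lambda(\mu_n,\varepsilon)<b$, $m_2\to1$ and $\limsup m_3\le1$. Their third moments are bounded, so a further subsequence converges weakly to a law $\mu$ with
$$\int w\,d\mu=1,\qquad\int w^2d\mu=2,\qquad\int w^3d\mu\le5,\qquad\Lambda(\mu,\varepsilon)\le b.$$
Integrating (8) with $H=(5-2t)/(2-t)$ gives
$$\int(w-t)_+\,d\mu\ge\frac{(2-t)^2}{5-2t},\qquad0\le t<2.\tag{9}$$

Let $t$ attain the minimum in (1). Since $b<1$, we have $t>0$. If $t\ge2$, then $\varepsilon\le b/2$. For an integer plan the only other case is $t=1$, and then (9) gives $\varepsilon\le b-1/3\le b/2$. This proves (a).

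For (b), take $b=1/2$. Because $25\gamma_\circ^2-18\gamma_\circ+3=0$, we have the identity
$$(2-t)^2-(1/2-\gamma_\circ t)(5-2t)=(1-2\gamma_\circ)(t-t_\circ)^2.\tag{10}$$
If $t<2$, then (9) and (10) give $\varepsilon t\le1/2-(2-t)^2/(5-2t)\le\gamma_\circ t$. If $t\ge2$, then $\varepsilon\le1/4<\gamma_\circ$. This proves (b).

Plans $\mathcal P_2$ and $\mathcal P_\circ$ are second-order correct by Corollary 3.1. By Lemma 7.2, their functions $\Lambda(\mu_n,\cdot)$ converge to $\Lambda(R_2,\cdot)$ and $\Lambda(\mu_\circ,\cdot)$, uniformly over realizations. Now $\Lambda(R_2,\varepsilon)=2\varepsilon$ for $\varepsilon\le1/2$. For $\varepsilon$ near $\gamma_\circ$, the $(1-\varepsilon)$-quantile of $\mu_\circ$ is $t_\circ$, and (9) is an equality at $t_\circ$, where $H=M_\circ$. By (10), $\Lambda(\mu_\circ,\varepsilon)=1/2+(\varepsilon-\gamma_\circ)t_\circ$. The two limits follow. $\square$

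The $m$ out of $n$ bootstrap and the delete-$d$ jackknife multiply the resampled deviation by a constant. This does not avoid the bounds if second-order correctness is also wanted for a nonlinear statistic.

**Corollary 4.1.** *Suppose that a plan and constants $\lambda_n>0$ satisfy*
$$\sup_x\Big|P_*\Big\{\lambda_n\frac{\sqrt n\{g(\bar X_W)-g(\bar X)\}}{g'(\bar X)s_n}\le x\Big\}-P\Big\{\frac{\sqrt n\{g(\bar X)-g(\xi)\}}{g'(\xi)\varrho}\le x\Big\}\Big|=o_P(n^{-1/2})$$
*for every $F\in\mathcal F$, both for $g(y)=y$ and for $g(y)=e^y$. Then* (a) *and* (b) *of Theorem 4.1 hold.*

**Proof.** Take $F$ to be the standard normal distribution function $\Phi$, and let $\ell(u)=u^{-1}\log(1+u)$. For $g(y)=e^y$ and $x=1$, the second probability is $\Phi\{\ell(n^{-1/2})\}$. By the hypothesis for $g(y)=y$, the first is $\Phi[\ell\{s_n/(\lambda_n\sqrt n)\}]+o_P(n^{-1/2})$. Since $\ell$ is strictly decreasing and $\ell(u)=1-u/2+O(u^2)$, it follows that $\lambda_n\to1$. Lemma 7.4 allows such a factor, so the preceding proof applies. $\square$

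We now turn to all orders of accuracy. For integers $q\ge1$, let
$$\gamma_q=\frac14+\frac12\sum_{j=3}^{2q}(-1)^j\,\frac{j-2}{j!}.$$
These numbers are $1/4,\ 5/24,\ 143/720,\ldots$, and they decrease to $\gamma_\infty=3/4-3/(2e)>1/6$.

**Theorem 4.2.** (a) *Among integer plans with exponent $\alpha$, the largest value of $\limsup\beta_n$ is*
$$\begin{cases}1/2&\text{if }0<\alpha\le1/2,\\ \gamma_{\lceil\alpha\rceil}&\text{if }\alpha>1/2.\end{cases}$$
*It is attained, as a limit, by $\mathcal P_1$ in the first case and by $\mathcal P_{2\lceil\alpha\rceil}$ in the second.*

(b) *Among plans that have every exponent, integer or not, the largest value is $\gamma_\infty$. It is attained by $\mathcal P_\infty$.*

**Proof.** We start with attainment. The exponents are given by Corollary 3.1 and the limits of $\mu_n$ by Lemma 7.2. For $\mathcal P_1$ we have $\Lambda(R_1,\varepsilon)=\varepsilon$, so $\beta_n\to1/2$.

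For $1\le q\le\infty$ we have $\int(w-2)_+\,dR_{2q}=1/2-2\gamma_q$. This follows from Lemma 7.6 if $q$ is finite, and by direct calculation if $q=\infty$. Also $\int(w-1)_+\,dR_{2q}=R_{2q}\{0\}>1/3$. Thus, for $\varepsilon$ near $\gamma_q$, each integer $t\ne2$ gives a value in (1) that is bounded away from $1/2$ from above. Hence $\Lambda(R_{2q},\varepsilon)=1/2+2(\varepsilon-\gamma_q)$ there, and $\beta_n\to\gamma_q$.

The upper bound in (a) is trivial for $\alpha\le1/2$, and follows from Theorem 4.1 for $1/2<\alpha\le1$. Let $\alpha>1$ and $q=\lceil\alpha\rceil$, so that $2q-2<2\alpha$. By Lemma 7.5, $m_2\to1$ and $m_3\to1$ in probability, and there are events $E_n$ such that
$$E\Big\{I(E_n)\int\binom wj\,d\mu_n\Big\}\to\frac1{j!},\qquad j\le2q.$$
Together with Lemma 7.6, this gives
$$\liminf E\int(w-2)_+\,d\mu_n\ge1/2-2\gamma_q.\tag{11}$$

Suppose that $\gamma_q<\varepsilon<\limsup\beta_n$, and pass to a subsequence satisfying (7) with $b=1/2$. Let $t_n$ be an integer attaining the minimum in (1) for $\mu_n$. Since $\varepsilon>1/6$, it is either 1 or 2. By (8) with $t=1$ and $H=3$,
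$$\varepsilon+\int(w-1)_+\,d\mu_n\ge\varepsilon+\frac{4m_2-m_3}9=\varepsilon+\frac13+o_P(1).$$
So, with probability tending to one, $t_n=2$ and $\int(w-2)_+\,d\mu_n<1/2-2\varepsilon$. This integral never exceeds 1, so (11) is contradicted. This proves (a).

If a plan has every exponent, Lemma 7.5 shows that all moments of $\mu_n$ converge in probability to those of $R_\infty$. That law is determined by its moments. Hence $\Lambda(\mu_n,\varepsilon)\to\Lambda(R_\infty,\varepsilon)>1/2$ in probability for every $\varepsilon>\gamma_\infty$, and (b) follows from (7). $\square$

## 5. Consistency and Efficiency for the Sample Median

The ordinary bootstrap estimators of the variance and of the distribution of $\sqrt n(\theta_n-\theta)$ have errors of exact order $n^{-1/4}$. Their limit laws were found, under regularity conditions, by Hall and Martin (1988) and Falk and Reiss (1989). We show that changing the plan has a much smaller effect, under the following condition.

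**Condition R.** For every $\eta>0$, the probability that $|m_2-1|>n^{-1/2+\eta}$ or $\max W_i>n^\eta$ is negligible.

By Lemmas 7.1 and 7.2, Condition R holds for the ordinary bootstrap and for $\mathcal P_r$, $\mathcal P_\circ$ and $\mathcal P_\infty$. It is preserved by conditioning on a permutation invariant event of probability at least $c/n$. So it also holds for the RB under any of Conditions C.1–C.4 of Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), whose Lemma 7.2 gives that lower bound for the probability of keeping a resample.

**Theorem 5.1.** *Let $W$ and $W'$ satisfy Condition R, and let $\eta>0$.*

(a) *Uniformly over all samples, $\sup_x|P_*(\theta_W\le x)-P_*(\theta_{W'}\le x)|=O(n^{-1/2+\eta})$.*

(b) *Let $F$ have a positive derivative at $\theta$. Suppose that both plans have $\liminf\beta_n>0$, or that $E|X_1|^\delta<\infty$ for some $\delta>0$. Then $V_W\to\sigma^2$ in probability, and $V_W-V_{W'}=O_P(n^{-1/2+\eta})$.*

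**Proof.** We may take $\eta$ small. Let $J=\min\{j:W_1+\cdots+W_j\ge n/2\}$ and $y_j=(2j-n)/\sqrt n$. By exchangeability, $\theta_W$ has the conditional law of the order statistic $X_{J:n}$, and
$$P(J\le j)=P(a_1+\cdots+a_j\ge-y_j/2).\tag{12}$$
Given the unordered weights, the sum in (12) is the total of a simple random sample. It has mean zero and variance $m_2\,j(n-j)/\{n(n-1)\}$. For $n/4\le j\le3n/4$, its standardized distribution function is within $C\sum|a_i|^3/\|a\|^3$ of $\Phi$ (Höglund (1978)). Condition R then gives
$$P(J\le j)=\Phi(y_j)+O(n^{-1/2+\eta})\tag{13}$$
uniformly for $|y_j|\le n^{1/4}$, and by monotonicity for all $j$. This proves (a).

Since $m_2\le n$, Condition R implies that all moments of $\|a\|$ are bounded. Apply Lemma 7.3 to vectors of zeros and ones, and use Markov's inequality in (12). This shows that all moments of $y_J$ are bounded.

Write $X_{j:n}=F^{-1}(U_{j:n})$ with uniform order statistics $U_{j:n}$, and put $g_n(j)=\sqrt n(X_{j:n}-\theta_n)$. The function $F^{-1}$ is differentiable at $1/2$, with derivative $2\sigma$, and is bounded on compact subsets of $(0,1)$. Also $\max_j|U_{j:n}-j/n|=O_P(n^{-1/2})$. Hence, for each fixed $\varepsilon>0$,
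$$|g_n(j)|\le K_n(1+|y_j|),\qquad\varepsilon n\le j\le(1-\varepsilon)n,\tag{14}$$
with $K_n=O_P(1)$.

If $\liminf\beta_n>\varepsilon$, then $J$ lies in this range with probability one for large $n$. Under the moment condition, $J$ leaves the range with negligible probability, while $\max_j|g_n(j)|=O_P(n^{1/2+1/\delta})$. In both cases
$$E_*g_n^4(J)=O_P(1),\qquad E_*[\{1+g_n^2(J)\}I(|y_J|>n^\eta)]=O_P(n^{-1}).\tag{15}$$
Moreover $g_n(j)=\sigma y_j+o_P(1)$ uniformly for bounded $y_j$. With (13) and the first part of (15), this gives $V_W\to\sigma^2$.

On $|y_j|\le n^\eta$, monotonicity and (14) show that $g_n$ and $g_n^2$ have supremum and total variation $O_P(n^{2\eta})$. By summation by parts, (13) and (15), the first two conditional moments of $g_n(J)$ under the two plans differ by $O_P(n^{-1/2+3\eta})$. As $\eta$ is arbitrary, (b) follows. $\square$

Suppose that $F$ has a positive derivative at $\theta$ and a finite moment of some positive order. Then any limit theorem at the scale $n^{-1/4}$ for these two ordinary bootstrap estimators holds, with the same limit, for every plan satisfying Condition R. In particular, under C.1–C.4 the choice of $k_1$ and $k_2$ has no first-order effect on efficiency.

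The next result shows that a positive breakdown point is necessary for dispensing with tail conditions.

**Theorem 5.2.** *For every plan with $\liminf\beta_n=0$ there is an $F$, with a positive continuous density near $\theta$, such that $V_W\to\infty$ in probability along a subsequence.*

**Proof.** Let $m=n\beta_n$ and $u_n=\max(2m,\sqrt n)/n$. Take a subsequence along which $u_n<1/4$ decreases strictly to zero. With $J$ as above, $\pi_n=\min\{P(J\le m),P(J\ge n/2)\}$ is positive by exchangeability, and
$$V_W\ge n\pi_n^2(\theta_n-X_{m:n})^2.$$
Choose a continuous increasing $F^{-1}$ that equals $u-1/2$ for $u\ge1/4$ and has $F^{-1}(u_n)\le-1-1/\pi_n$ along the subsequence. Since $P(U_{m:n}\le u_n)\to1$ and $\theta_n\to0$, we get $P(V_W\ge n)\to1$. $\square$

## 6. A Comparison of the Plans

Table 1 collects the results. The constraint on the number of distinct observations is not the best way to discard resamples. Plan $\mathcal P_\infty$ discards a negligible fraction of them, and its breakdown point is one and a half times the largest that the RB reaches under C.1–C.4.

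Table 1. Accuracy and limiting breakdown point.

| Plan | Exponent in (3) | Breakdown point |
|---|---|---|
| Ordinary bootstrap | all | $0$ |
| RB under C.1–C.4 | depends on $k_1,k_2$ | at most $1/2-1/e\approx0.1321$ |
| $\mathcal P_\infty$ | all | $3/4-3/(2e)\approx0.1982$ |
| $\mathcal P_6$ | 3 | $143/720\approx0.1986$ |
| $\mathcal P_4$ | 2 | $5/24\approx0.2083$ |
| $\mathcal P_2$ | 1 | $1/4$ |
| $\mathcal P_\circ$ (real weights) | 1 | $(9-\sqrt6)/25\approx0.2620$ |
| $\mathcal P_1$ | 1/2 | $1/2$ |

Theorem 5.1 may seem to conflict with Table 3 of Jiménez-Gamero, Muñoz-García and Pino-Mejías (2004), where several RB variance estimators keep a large negative bias at $n=1000$. A possible explanation is that the second sampling algorithm in that paper does not generate the conditional law that defines the RB. For $k_2=n$ it gives weights with variance about $1-(k_1/n)^2$, which is $0.62$ and $0.58$ for their Methods 2 and 6. For normal data, the mean estimates implied by their table for these methods are about $0.63$ and $0.59$ times that of the ordinary bootstrap.

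Our results are asymptotic, and the constants in the plans have not been tuned for moderate $n$. Breakdown refers to the exact resampling variance, not to a Monte Carlo approximation or to bootstrap quantiles. The upper bounds do not apply to corrections that inspect the data, such as winsorization. For real weights and $1<\alpha<\infty$ we have not found the optimum. The theorems only place it between $\gamma_{\lceil\alpha\rceil}$ and $\gamma_\circ$.

## Appendix

This appendix proves the lemmas cited above.

**Lemma 7.1.** *The probability that $G_n$ fails is negligible. For each fixed $j$, uniformly on $G_n$, $B_j=n/j!+O(\sqrt n\log^{j+2}n)$.*

**Proof.** We have $P(\max N_i\ge k)\le n/k!$, which is negligible for $k\ge\log n$. By the Poisson approximation to the binomial, the mean of $\mathrm{card}\{i:N_i=k\}$ is within 1 of $ne^{-1}/k!$. Changing one of the $n$ draws changes this count by at most 2. The bounded differences inequality therefore bounds the probability of each remaining violation by $2\exp(-c\log^2n)$. The estimate for $B_j$ follows by summing over $k\le\log n$, since the Poisson tail beyond $\log n$ contributes $o(1)$. $\square$

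**Lemma 7.2.** *For large $n$, the plans $\mathcal P_r$ and $\mathcal P_\circ$ are well defined. Each of them, coupled with $\mathcal P_\infty$ as in Section 2, satisfies* (i)–(iii) *of Theorem 3.1, with $r=2$ for $\mathcal P_\circ$. Under $\mathcal P_r$, $\mathcal P_\circ$ and $\mathcal P_\infty$, the law $\mu_n$ converges weakly to $R_r$, $\mu_\circ$ and $R_\infty$, respectively, uniformly over realizations.*

**Proof.** For $\mathcal P_\infty$, the convergence and (ii) follow from the definition of $G_n$, and (iii) follows by pairing zeros with ones.

Consider $\mathcal P_r$. The $c_k$ are integers, and binomial inversion gives
$$\sum_{k\le r+1}c_k\binom kj+c_M\binom Mj=B_j,\qquad0\le j\le r+1.$$
Provided the $c_k$ are nonnegative, there are therefore $B_0=n$ weights, their sum is $B_1=n$, and (i) holds.

By construction, $0\le c_{r+1}=B'_{r+1}<M^{r+1}$. By Lemma 7.1, $c_M\binom Mr\sim n/(r!M)$, and $c_M\binom Mj=O(n/M^2)$ for $j<r$. Hence $c_k/n\to R_r\{k\}$ for $k\le r$. This limit is positive except at $k=r-1$, where
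$$c_{r-1}=B'_{r-1}-rB'_r+O(M^{r+1})\sim\frac n{(r-1)!\,M}.$$
So all the $c_k$ are nonnegative. Pairing weights $r-1$ with weights $r$ gives (iii), and (ii) is clear.

For $\mathcal P_\circ$, Lemma 7.1 shows that the three equations take the form
$$(8y_1^j+6y_2^j+y_3^j)_{j=1,2,3}=(24,48,120)+o(1).$$
The left side equals $(24,48,120)$ at $(1,2,4)$, where its Jacobian is a nonzero multiple of a Vandermonde determinant. The inverse function theorem gives a solution tending to $(1,2,4)$. Only $o(n)$ weights are affected, so $\mu_n\to\mu_\circ$. Pairing $0$ with $t_\circ\in[1,2]$ gives (iii). $\square$

Below, $\nu=(\nu_1,\ldots,\nu_l)$ denotes a partition of an integer into parts that are all at least 2. We write $p_\nu(a)=\prod_h\sum_ia_i^{\nu_h}$ and $\kappa_\nu(F)=\prod_h\kappa_{\nu_h}(F)$, where $\kappa_j$ is the $j$th cumulant. The next lemma is a form of the classical theory of polykays (Tukey (1950)).

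**Lemma 7.3.** *Let $\sum a_i=0$, let $x\in\mathbb R^n$, and let $\pi$ be a uniform random permutation. For $2\le k\le n$,*
$$E\Big(\sum_ia_{\pi(i)}x_i\Big)^k=\sum_\nu C_\nu\,p_\nu(a)\,\hat\kappa_\nu(x),$$
*where the sum is over partitions of $k$. The $C_\nu$ are positive constants, and $\hat\kappa_\nu$ is a U-statistic with a fixed polynomial kernel that is unbiased for $\kappa_\nu(F)$. Moreover $|p_\nu(a)|\le\|a\|^k$.*

**Proof.** The quantity $\kappa_\nu(F)$ is a linear combination of products of at most $k$ moments, so such a U-statistic exists. Let $C_\nu$ count the set partitions of $\{1,\ldots,k\}$ with block sizes $\nu$. By the moment-cumulant formula, both sides have the same expectation when $x$ is a sample from any finitely supported $F$. Both are symmetric in $x$, so they coincide (Halmos (1946)). The last claim holds because $\sum|a_i|^j\le\|a\|^j$ for $j\ge2$. $\square$

**Lemma 7.4.** *Let $\lambda_n\to1$. Suppose that* (2)*, with $\lambda_nS$ in place of $S$, holds for the standard normal and the standard exponential distributions. Then there are $\eta_n\to0$ such that, for large $n$, $P(|m_2-1|\le\eta_n,\ m_3\le1+\eta_n)>0$.*

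**Proof.** In this proof $a_i=\lambda_n(W_i-1)/\sqrt n$ and $S=\sum a_iX_i$. We center both populations at zero. Let $H_n$ be the distribution function of $\sqrt n\bar X$, and let $h$ be a Schwartz function. Since $h$ has bounded variation, the hypothesis and a Taylor expansion in $s_n$ give
$$E_*h(S)=\int h(s_nx)\,dH_n(x)+o_P(n^{-1/2})=\int h\,dH_n+\frac{b_n}n\sum(X_i^2-1)+o_P(n^{-1/2}),$$
with bounded constants $b_n$. Random variables that tend to zero in probability and have bounded variances also have means tending to zero. Hence
$$\mathrm{var}\{E_*h(S)\}=O(n^{-1})\quad\text{implies}\quad Eh(S)=\int h\,dH_n+o(n^{-1/2}).\tag{16}$$

*The normal population.* Let $a'$ be an independent copy of $a$. The variance in (16) is the expectation of the covariance of $h(a\cdot X)$ and $h(a'\cdot X)$ given $a$ and $a'$. This covariance is zero if $a$ or $a'$ vanishes. Otherwise it equals $\sum_{k\ge1}h_kh_k'\rho^k$, where $\rho=a\cdot a'/(\|a\|\|a'\|)$, and $h_k$ and $h'_k$ are the normalized Hermite coefficients of $h(\|a\|\,\cdot)$ and $h(\|a'\|\,\cdot)$. Given the two unordered sets of weights, $\rho$ has mean zero and variance $1/(n-1)$. So the variance in (16) is at most $\sup h^2/(n-1)$.

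Let $v=(1+\|a\|^2)^{-1/2}$ and $v_0=2^{-1/2}$. Given $a$, the variables $e^{-S^2/2}$ and $(1-S^2)e^{-S^2/2}$ have means $v$ and $v^3$. By (16),
$$E\{(v-v_0)^2(v+2v_0)\}=Ev^3-3v_0^2Ev+2v_0^3=o(n^{-1/2}).$$
Therefore $P(|\,\|a\|^2-1|>\eta_n')=o(n^{-1/2})$ for some $\eta_n'\to0$. Conditioning the plan on the complementary event preserves exchangeability and the hypothesis. So we may assume that $\|a\|\le2$ and that $m_2\to1$ uniformly. It then suffices to show that $\limsup Em_3\le1$.

*The exponential population.* For a unit vector $u$, exchangeability gives $E(u\cdot a)^2\le4/(n-1)$. Thus $E_*h(S)$, as a function of the sample, has gradient of norm at most $2\sup|h'|/\sqrt{n-1}$. Independent standard exponential variables satisfy the Poincaré inequality $\mathrm{var}\,\varphi\le4E|\nabla\varphi|^2$ (see Bobkov and Ledoux (1997)). Hence (16) applies again.

Given $a$, the mean of $-\sin(tS)$ is $R\sin A$, where
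$$R=\prod(1+t^2a_i^2)^{-1/2},\qquad A=\sum(ta_i-\arctan ta_i).$$
Let $0<t<\tau<1$. We have $1-2t^2\le R\le1$, and
$$|A|\le \frac{t^3}3\sum|a_i|^3,\qquad\Big|A-\frac{t^3}3\sum a_i^3\Big|\le t^5\sum|a_i|^3.$$
It follows that $R\sin A\ge(t^3/3)(\sum a_i^3-C\tau^2\sum|a_i|^3)$. Because the weights are nonnegative, $\sum|a_i|^3\le\sum a_i^3+2\lambda_n^3n^{-1/2}$. Also $\sum a_i^3=\lambda_n^3m_3n^{-1/2}$. Therefore
$$R\sin A\ge\frac{\lambda_n^3t^3}{3\sqrt n}\{(1-C\tau^2)m_3-2C\tau^2\}.$$
The formula for $R\sin A$, with every $a_i$ replaced by $n^{-1/2}$, also gives $-\int\sin(tx)\,dH_n(x)\le t^3/(3\sqrt n)$.

Apply (16) to $h(x)=-\int\sin(tx)\omega(t)\,dt$, where $\omega$ is a smooth density with compact support in $(0,\tau)$. For small $\tau$ we obtain $\limsup Em_3\le(1+2C\tau^2)/(1-C\tau^2)$. Let $\tau\to0$. $\square$

**Lemma 7.5.** *Let a plan have exponent $\alpha$, and let $m_j^0$ be the $j$th central moment of $R_\infty$. For any finite set of partitions $\nu$ with $\sum_h(\nu_h-2)<2\alpha$, there are events $E_n$ with $P(E_n)\to1$ such that, for each of these partitions,*
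$$E\Big\{I(E_n)\prod_hm_{\nu_h}\Big\}\to\prod_hm^0_{\nu_h}.$$
*In particular, $m_j\to m_j^0$ in probability if $j-2<\alpha$.*

**Proof.** Fix a small $\eta>0$, and put $E_n=\{\|a\|\le n^\eta\}$. Let $F\in\mathcal F$. By (3) and the law of large numbers for U-statistics, there are nonrandom samples $x=x^{(n)}$ along which $D_n=O(n^{-\alpha+\eta})$ and $\hat\kappa_\nu(x)\to\kappa_\nu(F)$ for every $\nu$. We work with these samples. A superscript $N$ refers to the ordinary bootstrap.

Each $m_j^N$ tends to $m_j^0$ in probability, by Lemma 7.1. It is bounded in every $L^k$, because $N_1$ is. By Lemma 7.3, all moments of $S^N$ are then bounded.

Given the unordered weights $W$, Lemma 7.3 shows that $S$ has second moment at least $c\|a\|^2$ and fourth moment at most $C\|a\|^4$. By the Paley–Zygmund inequality, $|S|\ge c\|a\|$ with conditional probability at least $c$. Hence
$$cP(E_n^c)\le P_*(|S^N|>cn^\eta)+2D_n=O(n^{-\alpha+\eta}).$$
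So the measure $P_*(S\in\cdot\,,E_n)$ has distribution function within $O(n^{-\alpha+\eta})$ of that of $S^N$.

The absolute moment of order $l$ of this measure is $O(n^{l\eta})$, for every $l$. The region $|S|>n^{2\eta}$ thus contributes a negligible amount to any fixed moment. Integrating by parts on $[-n^{2\eta},n^{2\eta}]$ and using Lemma 7.3, we find for each $k$ that
$$\sum_\nu C_\nu\,\hat\kappa_\nu(x)\,\Delta_\nu=O(n^{-\alpha+(2k+1)\eta}),\qquad\Delta_\nu=E\{I(E_n)p_\nu(a)\}-Ep_\nu(a^N),\tag{17}$$
where the sum is over partitions of $k$. The $\Delta_\nu$ do not depend on $F$.

Small polynomial perturbations of a uniform density show that $(\kappa_2,\ldots,\kappa_k)$ covers an open set as $F$ ranges over $\mathcal F$. The distinct monomials $\kappa_\nu(F)$ are therefore linearly independent. Choose finitely many $F$ for which the matrix $(\kappa_\nu(F))$ is invertible. Then (17) gives $\Delta_\nu=O(n^{-\alpha+(2k+1)\eta})$ for each $\nu$.

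Finally, $\prod_hm_{\nu_h}=n^{\sum_h(\nu_h-2)/2}p_\nu(a)$, so the first claim follows when $\eta$ is small enough. For the second, use the partitions $(j)$ and $(j,j)$. $\square$

The last lemma is an inequality of Bonferroni type.

**Lemma 7.6.** *For even $r\ge2$ and integers $w\ge0$,*
$$(w-2)_+\ge\sum_{j=3}^r(-1)^{j-1}(j-2)\binom wj,$$
*with equality if $w\le r$.*

**Proof.** Let $\varphi(w)=(w-2)_+$, and let $\Delta$ be the forward difference operator. Then $\Delta^2\varphi$ is the indicator of $\{1\}$. For $j\ge3$ it follows that $\Delta^j\varphi(0)=(-1)^{j-1}(j-2)$, that $\Delta^j\varphi(1)=(-1)^j$, and that $\Delta^j\varphi$ vanishes elsewhere. The right side is thus Newton's interpolation polynomial for $\varphi$ at $0,\ldots,r$. For $w>r$ the remainder is
$$\sum_{i=0}^{w-r-1}\binom{w-1-i}r\Delta^{r+1}\varphi(i)=(r-1)\binom{w-1}r-\binom{w-2}r\ge0.\qquad\square$$
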